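# A Stability–Resolution Trade-off for Permutation-Invariant Graph Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph encoder should ignore vertex names, change little under a few edge edits, and separate graphs that are many edits apart. It has been open how far these requirements are compatible. We answer this question up to polylogarithmic factors, for all encoders and at every scale. On $n$-vertex graphs, separating all pairs at edit distance at least $\delta$ costs a Lipschitz constant of $\tilde\Theta(\min\{\delta,n^2/\delta\})$. Accordingly, the finest resolution of an encoder that tolerates $w$ edits is $\tilde\Theta(n\sqrt w)$. The optimal distortion of graph edit distance is $\tilde\Theta(n)$ in both $\ell_1$ and Hilbert space, and the Euclidean distortion of the Frobenius alignment distance is $\tilde\Theta(\sqrt n)$. On bounded-degree graphs these orders are exact, and one-hot encoding of the isomorphism class is optimal. The lower bounds extend to the Gromov–Wasserstein distance, to Procrustes matching of point clouds, and to short codes with arbitrary decoders.

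## 1 Introduction

Many methods for learning on graphs map each graph to a vector and then work with distances between vectors. Neural similarity search trains such maps to reproduce the graph edit distance (Bai et al., 2019; Ranjan et al., 2022). Graph contrastive learning trains them to keep a graph close to its edge-perturbed copies and far from other graphs (You et al., 2020). For labeled graphs the adjacency matrix already does this. The difficulty is that the encoder must be invariant under all $n!$ relabelings.

Theory has approached this difficulty from two sides. The first proves stability and separation for graph neural networks with respect to pseudometrics derived from the Weisfeiler–Leman test (Chuang & Jegelka, 2022; Sverdlov et al., 2024; Davidson & Dym, 2025). These pseudometrics vanish on any two unattributed regular graphs of the same order and degree, so they do not control the edit distance.

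The second is bilipschitz invariant theory (Cahill et al., 2024), which asks for the least distortion of the true alignment distance over all invariant maps. Blum-Smith et al. (2025) show that this distortion is unbounded for several kinds of matrix data with a labeling ambiguity, and they ask how distortion scales with the group. The best general upper bound they record is of order $|G|^{5/2}\sqrt{\log|G|}$ (Mixon & Qaddura, 2022), where for graphs $|G|=n!$. To our knowledge, no polynomial lower bound for the Frobenius alignment distance was known for arbitrary graph encoders, and no upper bound for the edit distance improved on the trivial $O(n^2)$.

We determine the polynomial order of the distortion for graphs, and we locate the scale at which it occurs. There are three contributions.

- We construct a distribution of bounded-degree graphs on which eight edits move every invariant embedding, on average, a constant fraction as far as resampling the graph does. Independent samples are nevertheless $\Omega(n)$ edits apart.
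- We construct encoders that match the resulting lower bound at every scale, up to polylogarithmic factors. Above $n$ edits, their cost falls polynomially below the $\log n!$ given by a union bound over permutations.
- We transfer the lower bound to weighted graphs, metric measure spaces, point clouds and learned decoders.

Section 2 states the main bounds and the theorems behind them, and Section 3 compares them with earlier work. Section 4 contains the extensions and Section 5 concludes. Further literature is in Appendix A, and all proofs are in Appendix B.

## 2 Theoretical Framework

### 2.1 Mathematical Formulations

**Notation.** The letters $c,C$ denote positive absolute constants that may change between statements. Logarithms are natural, $n\ge3$, and $\tilde\Theta$ hides powers of $\log n$. For a matrix, $\|\cdot\|_1$ is the sum of the absolute entries and $\|\cdot\|_F$ is the Frobenius norm.

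**Graph distances.** Let $\mathcal G_n$ be the set of adjacency matrices of simple graphs on $[n]$, and let $\pi x$ be the relabeling of $x$ by $\pi\in S_n$. The *edit distance* and the *Frobenius alignment distance* are
$$d(x,y)=\tfrac12\min_\pi\|x-\pi y\|_1,\qquad d_F(x,y)=\min_\pi\|x-\pi y\|_F .$$
On $\mathcal G_n$ we have $d_F=\sqrt{2d}$. Two graphs are *adjacent* if they differ in one edge.

**Encoders and distortion.** An *encoder* is any map $f$ with $f(\pi x)=f(x)$ for all $\pi$ and $x$. Its architecture, dimension and running time are unrestricted. Its *distortion* is the ratio of its best upper and lower Lipschitz constants. We write $c_1$ and $c_2$ for the infimal distortion into $\ell_1$ and into Hilbert space.

Replacing each coordinate $z_i$ by the signed indicator of the interval between $0$ and $z_i$ defines a map $\theta$ from $\ell_1$ to a Hilbert space with
$$\theta(0)=0,\qquad \|\theta(z)-\theta(z')\|^2=\|z-z'\|_1. \tag{1}$$

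**Resolution cost.** Let $K_n(\delta)$ be the infimum of those $L$ for which some encoder $f:\mathcal G_n\to\ell_1$ satisfies
$$\|f(x)-f(y)\|_1\le L\,d(x,y)\ \text{ for all }x,y,\qquad \|f(x)-f(y)\|_1\ge\delta\ \text{ whenever }d(x,y)\ge\delta .$$
For labeled graphs, the edge indicator vector achieves $L=1$ at every $\delta$. Thus $K_n(\delta)$ measures the cost of invariance alone.

### 2.2 Resolution-Aware Distortion Bound

**Theorem 2.1 (Resolution Cost).** For $1\le\delta\le\binom n2$,
$$c\min\Big\{\delta,\frac{n^2}{\delta}\Big\}\ \le\ K_n(\delta)\ \le\ C\min\Big\{\delta,\ n\log n,\ \frac{n^2\log^5n}{\delta}\Big\}.$$
Both bounds also hold for Hilbert-valued encoders, with the squared norm in place of $\|\cdot\|_1$.

The cost peaks near $\delta=n$, that is, at one edit per vertex. It is only polylogarithmic for graphs that differ in a constant fraction of all pairs. Combining the scales gives the global distortion.

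**Theorem 2.2 (Optimal Distortion).** We have
$$cn\le c_1(\mathcal G_n,d)\le Cn\log n\log\log n,$$
$$cn\le c_2(\mathcal G_n,d)\le Cn\log^3n,$$
$$c\sqrt n\le c_2(\mathcal G_n,d_F)\le C\sqrt{n\log n\log\log n}.$$
On graphs of maximum degree at most $128$, the three distortions are $\Theta(n)$, $\Theta(n)$ and $\Theta(\sqrt n)$. These orders are attained by one-hot encoding of the isomorphism class.

The trade-off can also be stated in terms of the strength of an edge-perturbation augmentation, without any Lipschitz condition. Say that a Hilbert-valued encoder has *tolerance $(w,\varepsilon)$ and resolution $\delta$* if
$$d(x,y)\le w\ \Rightarrow\ \|f(x)-f(y)\|^2\le\varepsilon,\qquad d(x,y)\ge\delta\ \Rightarrow\ \|f(x)-f(y)\|^2\ge1 .$$

**Theorem 2.3 (Stability–Resolution Trade-off).** There is an absolute $\gamma>0$ such that the following holds for $0<\varepsilon\le\gamma$ and $8\le w\le cn^2$. Every encoder with tolerance $(w,\varepsilon)$ and resolution $\delta$ has $\delta\ge cn\sqrt w$. Conversely, some unit-norm encoder has tolerance $(w,\varepsilon)$ and resolution $Cn\sqrt{w/\varepsilon}\,\log^{5/2}n$.

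For labeled graphs, Gaussian kernel features achieve resolution $O(w/\varepsilon)$, independently of $n$.

### 2.3 Distortion Analysis

The lower bounds rest on a distribution for which no encoder places positive pairs much closer than negative pairs.

**Theorem 2.4 (Expanding Family).** There are absolute constants $\gamma,N_0>0$ with the following property. For integers $N\ge N_0$, $b\ge1$ and $n\ge262Nb$, there are identically distributed random graphs $x,x^+,x^-\in\mathcal G_n$ of maximum degree at most $128b$, with $x^-$ independent of $x$, such that:

1. $d(x,x^+)\le8b^2$ always;
2. $d(x,x^-)>b^2N/1152$ with probability at least $0.99$;
3. every Hilbert-valued encoder satisfies $\mathbb E\|f(x)-f(x^+)\|^2\ge2\gamma\,\mathbb E\|f(x)-f(x^-)\|^2$.

The upper bounds use random views of a graph. Let $S_n$ act on a finite set $\Omega$. A *view map* is a function $\Psi:\mathcal G_n\times\Omega\to\mathbb R^q\cup\{\perp\}$ with $\Psi(\pi x,\pi\omega)=\Psi(x,\omega)$. A view is *valid* if it is not $\perp$. Throughout, $\omega$ is uniform on $\Omega$.

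**Theorem 2.5 (From Views to Encoders).** Suppose that a view map satisfies the following conditions.

1. For every $x$, $\Pr[\Psi(x,\omega)=\perp]\le\eta\le1/4$.
2. For adjacent $x,x'$, $\mathbb E\big[\|\Psi(x,\omega)-\Psi(x',\omega)\|_1;\ \text{both valid}\big]\le L$.
3. If $d(x,y)\ge\delta$, every valid view of $x$ is at $\ell_1$ distance at least $\delta$ from every valid view of $y$.

Then there is an encoder $x\mapsto p_x$ into probability vectors such that $f(x)=\delta p_x$ witnesses
$$K_n(\delta)\le2L\log(4|\Omega|)+4\eta\delta .$$

Taking all relabelings as views gives $K_n(\delta)=O(n\log n)$. To do better, we name only about $n^2\log n/\delta$ random *anchor* vertices.

**Theorem 2.6 (Anchored Views).** For $1\le\delta\le\binom n2$, there is a view map on $\Omega=[n]^m$ that satisfies the conditions of Theorem 2.5 with
$$m\le64n^2\log n/\delta,\qquad L\le C\log^3n,\qquad \eta\delta\le1 .$$

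The obstacle in Theorem 2.6 is stability. A vertex is described by its adjacencies to the anchors, so one edit can change its description and move its entire row. We therefore record differences of block averages along nested sets of anchors. With $2^j$ anchors, an edit changes a description with probability $O(2^j/n)$, and the difference that moves has size $O(n\log n/2^j)$. The product is logarithmic at every level.

## 3 Discussions on the Distortion Bound

We first compare with lower bounds. Khot & Naor (2006) proved that the Hamming cube modulo a code of linear dual distance is far from $\ell_1$, and Lemma B.2 is their Fourier argument. Their group is chosen to make the quotient hard, whereas ours is fixed by the data. We realize such a code by graph isomorphisms using the gadgets of Cai et al. (1992) over a random parity system. O'Donnell et al. (2014) used graphs of this type to show that robust graph isomorphism is hard for semidefinite hierarchies. Their soundness proof relies on robust asymmetry of random hypergraphs. We use a counting argument, and our conclusion applies to every encoder, whatever its computational power.

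The $\Omega(\sqrt n)$ bound of Dym et al. (2025) concerns one architecture, sorting-based embeddings of multisets. It does not restrict other encoders.

We next compare with upper bounds. Describing vertices by adjacencies to a random core is the basis of the isomorphism testers of Fischer & Matsliah (2008). Multilevel histograms and greedy matching come from embeddings of the earth mover's distance (Charikar, 2002; Indyk & Thaper, 2003; Andoni et al., 2008). Such histograms record the vertex descriptions. Our two-sided difference matrices also record the edges between them, and remain stable under a single edit.

Three limitations should be noted. Polylogarithmic gaps remain for unbounded degree. The encoders in the upper bounds are not claimed to be efficiently computable. The constants are not optimized, so the lower bounds are asymptotic statements.

## 4 Impacts of the Data Model and the Decoder

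### 4.1 Weighted Graphs, Metric Spaces and Point Clouds

The distance $d_F$ is defined for all real symmetric matrices, that is, for weighted graphs. For a doubly stochastic matrix $\Gamma$, put
$$\operatorname{cost}_{x,y}(\Gamma)=\sum_{u,v,u',v'}\Gamma_{uu'}\Gamma_{vv'}(x_{uv}-y_{u'v'})^2 .$$
For uniformly weighted $n$-point metric spaces with distance matrices $x,y$, the *Gromov–Wasserstein distance* (Mémoli, 2011) is, up to normalization, $\mathrm{GW}(x,y)=n^{-1}\min_\Gamma\operatorname{cost}_{x,y}(\Gamma)^{1/2}$.

For clouds $X,Y\in\mathbb R^{k\times n}$ of $n$ points in $\mathbb R^k$, the *Procrustes matching distance* is $\mathrm{PM}(X,Y)=\min\|QXP-Y\|_F$. The minimum is over orthogonal $Q$ and permutation matrices $P$.

**Theorem 4.1 (Other Alignment Distances).** The Euclidean distortion is at least $c\sqrt n$ for weighted graphs under $d_F$ and for uniform $n$-point metric spaces under $\mathrm{GW}$. It is at least $c\sqrt{\min\{n,k\}}$ for point clouds under $\mathrm{PM}$.

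The *aspect ratio* of a set is its diameter divided by the infimum of its nonzero distances. The hard instances in Theorem 4.1 have aspect ratio $O(n)$.

**Proposition 4.2.** In each of these three spaces, every subset of finite aspect ratio $\Delta$ has Euclidean distortion at most $C\sqrt{n\log n\log(2\Delta)}$.

For data of polynomial aspect ratio, Theorem 4.1 is therefore tight up to a factor $O(\log n)$, provided $k\ge n$ in the case of point clouds. We do not claim a matching upper bound for unbounded aspect ratio or for small $k$.

### 4.2 Learned Decoders

Similarity networks often compare two codes with a learned function in place of a norm. Short codes still have large distortion.

**Theorem 4.3 (Arbitrary Decoders).** Let $B,D\ge1$. Let $E:\mathcal G_n\to\{0,1\}^B$ and $R:\{0,1\}^B\times\{0,1\}^B\to\mathbb R$ be jointly random maps. Suppose that for every $x,y$, with probability at least $2/3$,
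$$d(x,y)\le R(E(x),E(y))\le D\,d(x,y).$$
Then $BD\ge cn$.

## 5 Conclusion

Up to polylogarithmic factors, permutation invariance costs a factor $\min\{\delta,n^2/\delta\}$ at the scale of $\delta$ edits. This fixes the polynomial order of the optimal distortion of graph embeddings, and gives $n\sqrt w$ as the best resolution compatible with tolerance to $w$ edits. Whether $c_1(\mathcal G_n,d)=O(n)$ holds without logarithmic factors remains open.

## A Related Works

### A.1 Distortion of Orbit Spaces

Quotients of a finite-dimensional Euclidean space by closed isometry groups have finite Euclidean distortion (Zolotov, 2019). Blum-Smith et al. (2025) compute or bound it for many classical actions. Agarwal et al. (2020) embed flat tori with nearly optimal distortion using Gaussian densities, and Proposition 4.2 uses the same device. Das & Rosendal (2026) show that $\ell^2(\mathbb Z)$ modulo shifts has no bilipschitz embedding into Hilbert space.

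### A.2 Robust Graph Isomorphism and Sketching

Dahan et al. (2026) relate the $k$-dimensional Weisfeiler–Leman test to edit distances of order $n^2/k$, up to a logarithmic factor. That result separates far graphs from isomorphic ones and does not require stability. Lemma B.4 is the squared-norm form of Pikhurko's (2010) comparison of fractional and integral alignments. Deriving sketching lower bounds from a Fourier spectrum, as in Theorem 4.3, follows Andoni & Krauthgamer (2010).

## B Proofs

### B.1 Proof of the Expanding Family

Put $\kappa=10^{-9}$ and $\gamma=\kappa/64$, and assume $\kappa N\ge2$. There are $3N$ *variables*, in three parts of size $N$. A *constraint* is a triple with one variable from each part.

**Lemma B.1.** There is a list of $M=64N$ constraints such that each variable lies in exactly $64$ of them, and any $t$ of them, $1\le t\le\kappa N$, cover more than $3t/2$ variables.

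*Proof.* In each of $64$ independent rounds, order the three parts uniformly at random and form $N$ triples by position. Fix $t$ constraints and expose their $3t$ entries one at a time. Given the past, each entry repeats an earlier variable with probability at most $t/(N-t)\le2t/N$. Covering at most $3t/2$ variables requires at least $3t/2$ repeats. The failure probability is therefore at most
$$\sum_{1\le t\le\kappa N}\Big(\frac{64eN}{t}\Big)^t2^{3t}\Big(\frac{2t}{N}\Big)^{3t/2}\le\sum_{t\ge1}(4000\sqrt\kappa)^t<1.\qquad\square$$

Fix such a list. The case $t=2$ shows that its triples are distinct.

For $s\in\mathbb F_2^M$, define a graph $x_s$ on $262N$ vertices. Each variable $v$ has two vertices, $(v,0)$ and $(v,1)$. Each constraint $e=(u,v,w)$ has four vertices $(e,\alpha,\beta)$ with $\alpha,\beta\in\mathbb F_2$. The vertex $(e,\alpha,\beta)$ is joined to
$$(u,\alpha),\qquad(v,\beta),\qquad(w,\alpha+\beta+s_e).$$
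There are no other edges. The maximum degree is $128$, and flipping one bit of $s$ changes eight edges.

For $z\in\mathbb F_2^{3N}$, put $(Hz)_e=z_u+z_v+z_w$. The map
$$(v,\alpha)\mapsto(v,\alpha+z_v),\qquad(e,\alpha,\beta)\mapsto(e,\alpha+z_u,\beta+z_v)$$
is an isomorphism from $x_s$ to $x_{s+Hz}$.

**Lemma B.2.** Let $F$ be a Hilbert-valued function on $\mathbb F_2^M$ with $F(s+Hz)=F(s)$ for all $s,z$. Then its Walsh coefficients $\hat F(T)$ vanish for $0<|T|\le\gamma M$. Moreover, for independent uniform $s,s'$ and $e$,
$$\mathbb E\|F(s)-F(s+\mathbf 1_e)\|^2\ge2\gamma\,\mathbb E\|F(s)-F(s')\|^2 .$$

*Proof.* If $\hat F(T)\ne0$, invariance forces $H^\top\mathbf 1_T=0$. Each variable then occurs an even number of times in $T$, so $T$ covers at most $3|T|/2$ variables. By Lemma B.1, either $T=\emptyset$ or $|T|>\kappa N=\gamma M$. By Parseval's identity, the two expectations equal $4\sum_T\frac{|T|}{M}\|\hat F(T)\|^2$ and $2\sum_{T\ne\emptyset}\|\hat F(T)\|^2$. $\square$

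**Lemma B.3.** Pad all the graphs $x_s$ with the same number of isolated vertices. For every $s'$, at most $2^{48N}(262N)^{64/\kappa}$ vectors $s$ satisfy $d(x_s,x_{s'})\le N/128$.

*Proof.* Write $y=x_{s'}$. For a constraint $e=(u,v,w)$, any two of the vertices $(u,0),(v,0),(w,0)$ have a common neighbor in $x_s$. Since the triples are distinct, all three have a common neighbor if and only if $s_e=0$.

Given a vector $s$ as in the statement, choose a bijection $\pi$ from $x_s$ to $y$ with at most $N/128$ mismatched pairs. Call a variable $v$ *bad* if $(v,0)$ belongs to a mismatched pair. For every other variable, $\pi$ maps the neighborhood of $(v,0)$ onto the neighborhood of $\pi(v,0)$. There are at most $N/64$ bad variables, so at most $N$ constraints contain one.

Split the remaining constraints into connected components, joining two constraints when they share a variable. Call a component *small* if it has at most $\kappa N$ constraints, and *large* otherwise. The components have disjoint variable sets. By Lemma B.1, the small ones contain at most $\frac23\cdot3N=2N$ constraints in total. There are at most $64/\kappa$ large ones.

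We encode $s$ by three pieces of data.

1. The set of bad variables. This has at most $2^{3N}$ values and determines the components.
2. The bits $s_e$ outside the large components. These have at most $2^{3N}$ values.
3. The images $\pi(v,0)$ of the variables in the large components.

To count the third item, fix a rooted spanning tree on the variables of each large component, in which neighbors share a constraint. The image of a root is not isolated, so it has at most $262N$ values. Every other image has a common neighbor in $y$ with the image of its parent, so it has at most $128^2$ values. The third item thus has at most $(262N)^{64/\kappa}2^{42N}$ values.

For $e=(u,v,w)$ in a large component, $s_e=0$ exactly when $\pi(u,0),\pi(v,0),\pi(w,0)$ have a common neighbor in $y$. The encoding therefore determines $s$. $\square$

**Lemma B.4.** For real symmetric matrices $x,y$ of the same order and any doubly stochastic $\Gamma$,
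$$d_F(x,y)^2\le9\operatorname{cost}_{x,y}(\Gamma).$$

*Proof.* By Birkhoff's theorem, $\Gamma$ is the mean of a random permutation matrix. Let $\pi,\sigma,\tau$ be independent copies of this permutation. Put $y^{\pi,\sigma}=(y_{\pi(u)\sigma(v)})_{u,v}$ and $g(\pi,\sigma)=\|x-y^{\pi,\sigma}\|_F$, so that $\mathbb E\,g(\pi,\sigma)^2=\operatorname{cost}_{x,y}(\Gamma)$.

Permuting rows shows that $\|y^{\pi,\sigma}-y^{\pi,\pi}\|_F=\|y^{\tau,\sigma}-y^{\tau,\pi}\|_F$. Hence
$$d_F(x,y)\le g(\pi,\pi)\le g(\pi,\sigma)+g(\tau,\sigma)+g(\tau,\pi).$$
Square, apply Cauchy–Schwarz, and take expectations. $\square$

*Proof of Theorem 2.4.* Let $x[b]$ be obtained from $x$ by replacing every vertex with $b$ nonadjacent twins. A bijection between $x[b]$ and $y[b]$ defines a doubly stochastic $\Gamma$, where $\Gamma_{uu'}$ is the fraction of copies of $u$ sent to copies of $u'$. Its squared Frobenius error is $b^2\operatorname{cost}_{x,y}(\Gamma)$. Lemma B.4 therefore gives
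$$d(x[b],y[b])\ge b^2d(x,y)/9. \tag{2}$$

Let $x,x^+,x^-$ be $x_s[b]$, $x_{s+\mathbf 1_e}[b]$ and $x_{s'}[b]$, padded to $n$ vertices, where $s,s',e$ are independent and uniform. Item 1 is immediate, and item 3 is Lemma B.2.

For item 2, pad further until the number of vertices is a multiple of $b$. This cannot increase $d$, and the resulting graphs are blow-ups of padded copies of $x_s$ and $x_{s'}$. By (2) and Lemma B.3,
$$\Pr\big[d(x,x^-)\le b^2N/1152\big]\le2^{-16N}(262N)^{64/\kappa}.$$
This is at most $0.01$ once $N$ exceeds an absolute constant $N_0$. $\square$

### B.2 Proof of the Passage from Views to Encoders

*Proof of Theorem 2.5.* We use a random binning in the manner of Rahimi & Recht (2007). Put $\lambda=\log(4|\Omega|)/\delta$, and cut each coordinate axis at the points of an independent Poisson process of rate $\lambda$. The resulting boxes induce a random partition $\Pi$ of the finite set of all valid views. Two views $z,z'$ share a cell with probability $e^{-\lambda\|z-z'\|_1}$.

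Draw $\omega$ independently of $\Pi$. Let $p_x$ be the joint law of $\Pi$ and the cell containing $\Psi(x,\omega)$, with $\perp$ treated as a separate cell. Since $\omega$ is uniform, $p_{\pi x}=p_x$.

For adjacent $x,x'$, use the same $\Pi$ and $\omega$. The two outputs differ with probability at most $2\eta+\lambda L$, so
$$\delta\|p_x-p_{x'}\|_1\le2L\log(4|\Omega|)+4\eta\delta .$$
Summing along a shortest sequence of edits gives the Lipschitz bound.

Now let $d(x,y)\ge\delta$. Consider the event that the cell is $\perp$ or contains a valid view of $y$. It has probability $1$ under $p_y$. Under $p_x$, its probability is at most $\eta+|\Omega|e^{-\lambda\delta}\le1/2$. Thus $\|p_x-p_y\|_1\ge1$. $\square$

### B.3 Proof of the Anchored View Bound

*Proof of Theorem 2.6.* Put $\Lambda=8\log n$. Let $m=2^J$ be the least power of two that is at least $4\Lambda n^2/\delta$, and put $r_j=\Lambda n/2^j$. Then
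$$m\le64n^2\log n/\delta,\qquad 1\le J\le\log_2(64n^2\log n),\qquad 4nr_J\le\delta .$$

**Labels.** Let $\omega=(a_1,\dots,a_m)\in[n]^m$, and let $x_u$ denote row $u$ of $x$. For $1\le j\le J$, the *level-$j$ label* of $u$ is $(x_{ua_1},\dots,x_{ua_{2^j}})$. The level-$0$ label is empty. The vertices with a given label form a *cell*, and the cells of successive levels are nested.

Call $\omega$ *valid for $x$* if, for every $j$, any two vertices $u,v$ in the same level-$j$ cell satisfy $\|x_u-x_v\|_1\le r_j$. This is automatic for $j=0$. For $j\ge1$, two rows at distance more than $r_j$ receive the same label with probability at most $e^{-2^jr_j/n}=n^{-8}$. We may therefore take $\eta=J/n^6$, which satisfies $\eta\le1/4$ and $\eta\delta\le1$.

**The view.** Let $P_j$ be the symmetric, doubly stochastic $n\times n$ matrix that averages over level-$j$ cells. Put $Q_0=P_0$ and $Q_j=P_j-P_{j-1}$. Let $E_j$ have one row for each possible level-$j$ label $\alpha$, with $E_j(\alpha,u)=1$ if $u$ has label $\alpha$ and $0$ otherwise. For $0\le i,j\le J$, define
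$$W_{ij}=Q_ixQ_j,\qquad S_{ij}=E_iW_{ij}E_j^\top,\qquad h_j=E_j\mathbf 1 .$$
If $\omega$ is valid for $x$, set
$$\Psi(x,\omega)=\Big((S_{ij})_{i,j},\ \big(16(J+1)r_jh_j\big)_j\Big).$$
Otherwise set $\Psi(x,\omega)=\perp$. The coordinates are indexed by labels, so $\Psi(\pi x,\pi\omega)=\Psi(x,\omega)$.

We record two consequences of validity. For $i\ge1$, a row of $Q_ix$ is the difference of two averages of rows from one level-$(i-1)$ cell. Its $\ell_1$ norm is therefore at most $r_{i-1}=2r_i$. The same bound is trivial for $i=0$. Multiplication by $Q_j$ at most doubles this norm, and $W_{ij}^\top=W_{ji}$. Hence
$$\text{each row of }W_{ij}\text{ has norm at most }4r_i,\quad\text{and each column has norm at most }4r_j. \tag{3}$$
Also $\sum_{i,j}W_{ij}=P_JxP_J$, and
$$\|x-P_JxP_J\|_1\le\|x-P_Jx\|_1+\|P_J(x-xP_J)\|_1\le2nr_J. \tag{4}$$

**Stability.** Let $x'$ differ from $x$ in the pair $\{u,v\}$, and let $\omega$ be valid for both. Primes denote the objects built from $x'$. Put
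$$B_j=E_jQ_j,\qquad D_j=\|B_j'x'-B_jx\|_1 .$$
The columns of $B_j$ and $B_j'$ have norm at most $2$. We have the identity
$$S_{ij}'-S_{ij}=(B_i'x'-B_ix)B_j'^\top+B_i(B_j'x'-B_jx)^\top+B_i(x-x')B_j'^\top ,$$
so
$$\|S_{ij}'-S_{ij}\|_1\le2D_i+2D_j+8. \tag{5}$$

For $j\ge1$, let $\mathcal A_j$ be the event that $u$ or $v$ is among the first $2^j$ anchors, and let $\mathcal A_0=\emptyset$. Then $\Pr[\mathcal A_j]\le2^{j+1}/n$. Outside $\mathcal A_j$, the labels up to level $j$ are unchanged, so $h_j'=h_j$, $B_j'=B_j$ and $D_j\le4$.

On $\mathcal A_j$, only the labels of $u$ and $v$ can change, so $\|h_j'-h_j\|_1\le4$. We claim that $D_j\le16r_j$. Row $\alpha$ of $B_jx$ equals
$$\sum_{t\text{ with label }\alpha}(x_t-\mu_\alpha),$$
where $\mu_\alpha$ is the mean row of the level-$(j-1)$ cell containing the cell $\alpha$. This formula makes sense for any multiset of labeled rows. We pass from $x$ to $x'$ by deleting two rows and then inserting two. Each intermediate multiset is contained in that of $x$ or that of $x'$, so its level-$(j-1)$ cells have diameter at most $r_{j-1}$.

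Suppose that a row $z$ is inserted into such a cell, which already has $p\ge1$ rows with mean $\mu$. The mean moves by $(z-\mu)/(p+1)$. The $p$ old summands thus change by at most $r_{j-1}$ in total, and the new summand has norm at most $r_{j-1}$. Insertion into an empty cell changes nothing, and a deletion is the reverse of an insertion. The four operations cost at most $8r_{j-1}=16r_j$, which proves the claim.

Taking expectations over the event that both views are valid, we obtain
$$\mathbb E[D_j;\text{ valid}]\le4+32\Lambda,\qquad\mathbb E\big[r_j\|h_j'-h_j\|_1;\text{ valid}\big]\le8\Lambda .$$
By (5), condition 2 holds with $L=(J+1)^2(24+256\Lambda)\le C\log^3n$.

**Separation.** Let $\omega$ be valid for $x$ and let $\omega'$ be valid for $y$. The two anchor sequences may be unrelated. Superscripts indicate the graph.

Match the vertices of $x$ to those of $y$ greedily. For $j=J,J-1,\dots,0$, match as many unmatched vertices with equal level-$j$ labels as possible. Then, for every $j$ and every level-$j$ label $\alpha$, exactly $\min\{h_j^x(\alpha),h_j^y(\alpha)\}$ matched pairs have label $\alpha$ on both sides.

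Relabel $y$ and $\omega'$ so that this matching is the identity. The view $\Psi(y,\omega')$ is unchanged. Let $U_j$ be the set of vertices whose two level-$j$ labels agree. Then
$$e_j:=n-|U_j|=\tfrac12\|h_j^x-h_j^y\|_1 .$$

Fix $i,j$. Obtain $\tilde W^x$ and $\tilde W^y$ from $W_{ij}^x$ and $W_{ij}^y$ by setting all entries outside $U_i\times U_j$ to zero. By (3), this changes each matrix by at most $\xi=4r_ie_i+4r_je_j$ in norm.

On $U_i\times U_j$, the entries of $\tilde W^x-\tilde W^y$ depend only on the common pair of labels. Summing over a block of labels therefore causes no cancellation:
$$\|\tilde W^x-\tilde W^y\|_1=\big\|E_i^x\tilde W^x(E_j^x)^\top-E_i^y\tilde W^y(E_j^y)^\top\big\|_1\le\|S_{ij}^x-S_{ij}^y\|_1+2\xi .$$
It follows that $\|W_{ij}^x-W_{ij}^y\|_1\le\|S_{ij}^x-S_{ij}^y\|_1+4\xi$. Summing over $i,j$ and using (4) for both graphs gives
$$2d(x,y)\le\sum_{i,j}\|S_{ij}^x-S_{ij}^y\|_1+32(J+1)\sum_jr_je_j+4nr_J\le\|\Psi(x,\omega)-\Psi(y,\omega')\|_1+\delta .$$
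This proves condition 3. $\square$

### B.4 Proofs of the Main Bounds

*Proof of Theorem 2.1.* By (1), it suffices to prove the upper bound in $\ell_1$ and the lower bound for squared Hilbert distances.

The one-hot encoder multiplied by $\delta/2$ gives $K_n(\delta)\le\delta$. Next, let $\Omega=S_n$ and let $\Psi(x,\omega)$ be the upper triangle of $\omega^{-1}x$. Theorem 2.5 applies with $L=1$ and $\eta=0$, and gives $K_n(\delta)\le2\log(4\,n!)$. Finally, Theorems 2.5 and 2.6 give
$$K_n(\delta)\le C\log^3n\cdot m\log n+4\le Cn^2\log^5n/\delta .$$

For the lower bound, put $b=\lceil10^6\delta/n\rceil$ and $N=\lfloor n/(262b)\rfloor$. Suppose first that $N\ge N_0$. Then
$$\frac{b^2N}{1152}\ge\frac{bn}{524\cdot1152}\ge\delta .$$
For an encoder with constant $L$, Theorem 2.4 gives $8b^2L\ge2\gamma\cdot0.99\,\delta$. Since $b\le2\cdot10^6\max\{1,\delta/n\}$, we obtain $L\ge c\min\{\delta,n^2/\delta\}$.

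If $N<N_0$, then either $n$ or $n^2/\delta$ is bounded by an absolute constant, and hence so is $\min\{\delta,n^2/\delta\}$. Comparing the empty graph with a graph having $\lceil\delta\rceil$ edges gives $L\ge1/2$, which suffices. $\square$

*Proof of Theorem 2.2.* For each power of two $1\le\delta\le\binom n2$, let $f_\delta$ be the best of the three encoders above, and let $L_\delta$ be its Lipschitz constant. If $\delta\le d(x,y)<2\delta$, then $f_\delta$ separates $x$ and $y$ by at least $\delta>d(x,y)/2$. The direct sum of the $f_\delta$ therefore has distortion at most $2\sum_\delta L_\delta$.

The terms with $\delta\le n\log n$ and those with $\delta\ge n\log^4n$ are bounded by geometric series of total $O(n\log n)$. The remaining $O(\log\log n)$ terms are each $O(n\log n)$. This proves the bound on $c_1$. Composing with $\theta$ proves the bound for $d_F$.

For $c_2(\mathcal G_n,d)$, use $\bigoplus_\delta\sqrt\delta\,\theta(f_\delta)$. Its lower Lipschitz constant is at least $1/2$. On adjacent graphs, its squared displacement is at most $\sum_\delta\delta L_\delta\le Cn^2\log^6n$. Summing along a shortest sequence of edits bounds its upper Lipschitz constant by $Cn\log^3n$.

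For the lower bounds, we may assume that $n$ is large. Apply Theorem 2.4 with $b=1$ and $N=\lfloor n/262\rfloor$, and put $\rho=N/1152$. Scale an encoder of distortion $D$ to have lower Lipschitz constant $1$. In the three cases, using (1) for the first, we get
$$8D\ge\gamma\rho,\qquad64D^2\ge\gamma\rho^2,\qquad16D^2\ge2\gamma\rho .$$
These graphs have maximum degree $128$. Any two nonisomorphic graphs of maximum degree at most $128$ are at edit distance between $1$ and $128n$. One-hot encoding thus attains the matching orders. $\square$

*Proof of Theorem 2.3.* Put $b=\lfloor\sqrt{w/8}\rfloor$ and $N=\lfloor n/(262b)\rfloor$. For a small enough constant in $w\le cn^2$, we have $N\ge N_0$. If $\delta\le b^2N/1152$, Theorem 2.4 gives $\varepsilon\ge1.98\gamma$, a contradiction. Thus $\delta>b^2N/1152\ge cn\sqrt w$.

For the converse, put $\delta=Cn\sqrt{w/\varepsilon}\log^{5/2}n$. If $\delta>\binom n2$, a constant encoder works. Otherwise take $f(x)=\theta(p_x)$, with $p_x$ from Theorems 2.5 and 2.6. By (1), $f$ has unit norm and resolution $\delta$. If $d(x,y)\le w$, then
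$$\|f(x)-f(y)\|^2\le C'wn^2\log^5n/\delta^2$$
for an absolute $C'$. This is at most $\varepsilon$ when $C^2\ge C'$. $\square$

### B.5 Proofs of the Extensions

*Proof of Theorem 4.1.* Weighted graphs contain $\mathcal G_n$, so Theorem 2.2 applies.

Lemma B.4 gives $d_F/(3n)\le\mathrm{GW}\le d_F/n$. Give edges length $1$ and nonedges length $2$. This turns each graph into a metric space and preserves $d_F$, which proves the bound for $\mathrm{GW}$.

For point clouds, we may assume that $N=\lfloor\min\{n,k\}/262\rfloor\ge N_0$. Let $A_s=(256I+x_s)^{1/2}$, whose eigenvalues lie in $[11,20]$. Pad it with zeros to obtain $X_s\in\mathbb R^{k\times n}$. The isomorphism in Section B.1 shows that $\mathrm{PM}(X_s,X_{s+Hz})=0$.

For symmetric $A,A'\succeq11I$, take the Frobenius inner product of $A^2-A'^2=A(A-A')+(A-A')A'$ with $A-A'$. This gives $22\|A-A'\|_F\le\|A^2-A'^2\|_F$, and hence $\mathrm{PM}(X_s,X_{s+\mathbf 1_e})\le1$.

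In the other direction, for all orthogonal $Q$ and permutation matrices $P$,
$$\|P^\top X_s^\top X_sP-X_{s'}^\top X_{s'}\|_F\le40\,\|QX_sP-X_{s'}\|_F. \tag{6}$$
The off-diagonal part of $X_s^\top X_s$ is the padded graph $x_s$. By Lemma B.3, independent $s,s'$ satisfy $\mathrm{PM}(X_s,X_{s'})\ge\sqrt N/320$ with probability at least $0.99$. Lemma B.2 now gives distortion at least $c\sqrt N$.

The Gram matrices have integer entries, so (6) also shows that the nonzero distances are at least $1/40$. The aspect ratio is therefore $O(\sqrt n)$. $\square$

*Proof of Proposition 4.2.* Consider $d_F$ first. Let $\phi_\sigma(x)$ be the square root of the density of the mixture $\frac1{n!}\sum_\pi\mathcal N(\pi x,\sigma^2I)$ on $\mathbb R^{n\times n}$. The square roots of two Gaussian densities with means $x,y$ and covariance $\sigma^2I$ have inner product $e^{-\|x-y\|_F^2/(8\sigma^2)}$. Joint convexity of the squared Hellinger distance and subadditivity of the square root give, respectively,
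$$\|\phi_\sigma(x)-\phi_\sigma(y)\|^2\le\frac{d_F(x,y)^2}{4\sigma^2},\qquad\langle\phi_\sigma(x),\phi_\sigma(y)\rangle\le n!\,e^{-d_F(x,y)^2/(8\sigma^2)} .$$
Take $\sigma^2=r^2/(8\log(2\,n!))$. Then $r\phi_\sigma$ is $\sqrt{2\log(2\,n!)}$-Lipschitz, and it separates pairs with $d_F\ge r$ by at least $r$. The direct sum over $O(\log(2\Delta))$ dyadic values of $r$ proves the claim for $d_F$, and hence for $\mathrm{GW}$.

For point clouds, put $|X|=(X^\top X)^{1/2}$. Araki & Yamagami (1981) proved that $\||X|-|Y|\|_F\le\sqrt2\,\|X-Y\|_F$. Writing $\|\cdot\|_*$ for the trace norm, we also have
$$\min_Q\|QX-Y\|_F^2=\|X\|_F^2+\|Y\|_F^2-2\big\||X||Y|\big\|_*\le\big\||X|-|Y|\big\|_F^2 .$$
Since $|QXP|=P^\top|X|P$, it follows that $\mathrm{PM}(X,Y)\le d_F(|X|,|Y|)\le\sqrt2\,\mathrm{PM}(X,Y)$. This reduces the last case to the first. $\square$

*Proof of Theorem 4.3.* Replacing each input by a fixed representative of its isomorphism class, we may assume that $E$ is invariant. We may also assume that $N=\lfloor n/262\rfloor\ge N_0$. Use the graphs $x_s$ padded to $n$ vertices, and put $\rho=N/1152$ and $t=\lfloor\rho/(8D)\rfloor$.

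Draw $s$ uniformly. In the *near* case, obtain $s'$ by $t$ steps, each resampling one uniformly chosen bit. Then $D\,d(x_s,x_{s'})\le\rho$. In the *far* case, draw $s'$ independently.

The event $R(E(x_s),E(x_{s'}))\le\rho$ has probability at least $2/3$ in the near case, and at most $1/3+0.01$ in the far case. Fix a realization of $(E,R)$ for which the two probabilities differ by at least $0.3$.

For a code $a$, let $F_a(s)$ be the indicator of $E(x_s)=a$, and let $\mu_a=\mathbb EF_a$. One resampling step multiplies the Walsh character of $T$ by $1-|T|/M$. Lemma B.2 and Cauchy–Schwarz therefore give
$$\big|\mathbb E_{\rm near}F_a(s)F_{a'}(s')-\mu_a\mu_{a'}\big|\le e^{-\gamma t}\sqrt{\mu_a\mu_{a'}} .$$
Summing over $a,a'$ yields $0.3\le2^Be^{-\gamma t}$. Hence $\rho/(8D)\le t+1\le(B+2)/\gamma+1$, and so $BD\ge cn$. $\square$
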